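# Exact capacitated domination: on equilibria that survive a change of capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the exact capacitated domination model of public good provision, each provider shares with a number of neighbours equal to its capacity, and the equilibrium sets of providers are called $D$-sets. We ask when a single set is a $D$-set for all capacity functions in a given range. We give each vertex a *rank*. Up to one unit of capacity, this is the least $j$ such that its range covers at most a fraction $j/(j+1)$ of the way from its lowest capacity to its degree. Fix integers $0\le c_0\le\dots\le c_R$, and suppose that all ranks are at most $R$ and that vertices of rank $j$ have lowest capacity at least $c_j$. We show that if $\sum_j 1/(c_j+1)\le 1$, then such a set always exists and can be found in polynomial time. Otherwise, deciding its existence is NP-complete. In particular, every graph with positive capacities has a $D$-set that survives all increases which take each capacity less than halfway to the degree. For uniform positive capacities, we determine the complexity for every range and every lower bound on the minimum degree.

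## 1 Introduction

A set of vertices *dominates* a graph if each remaining vertex has a neighbour in the set. Think of the vertices as households, and of the set as those who pay for a subscription that their neighbours may use. If nobody pays for what they already receive, the set must also be independent. Independent dominating sets describe the specialised equilibria of the public goods game of Bramoullé and Kranton (2007).

Subscriptions usually come with a limit on sharing. In the model of Gerke et al. (2024), every vertex has a capacity, and a provider shares with exactly that many neighbours. In equilibrium no provider shares with another provider, and everybody else is covered. The set of providers is then called a *$D$-set*. Gerke et al. proved that a $D$-set always exists.

Gutin, Neary and Yeo (2023) studied when the $D$-set is unique, so that the model makes a definite prediction. Their characterisation has a further consequence: if all capacities are positive, then a unique $D$-set is also a $D$-set for every other positive capacity function (Proposition 1 below). This is a second way in which a prediction can be reliable, and it makes sense without uniqueness. An analyst may know the capacities only approximately, and a platform may revise them. We therefore give each vertex $v$ a range $[a(v),b(v)]$, and call a set *robust* if it is a $D$-set for every choice of capacities from these ranges. We study the following problem.

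> **Robust $D$-set**: *decide whether a graph with capacity ranges has a robust $D$-set.*

How wide can the ranges be before existence is lost? We measure the width at $v$ by an integer rank, defined in Section 2. Rank $0$ means that the capacity is known. Rank $j$ allows it to rise about $j/(j+1)$ of the way from $a(v)$ to the degree of $v$. Vertices with larger $a(v)$ can afford wider ranges, so we fix integers $0\le c_0\le\dots\le c_R$, allow ranks up to $R$, and require $a(v)\ge c_j$ at vertices of rank $j$. Our main result (Theorems 2 and 3) is a dichotomy. If

$$\sum_{j=0}^{R}\frac1{c_j+1}\le 1, \tag{1}$$

then a robust $D$-set always exists and can be found in polynomial time. If (1) fails, then Robust $D$-set is NP-complete on these instances.

The case $R=0$ is the existence theorem of Gerke et al. The sequence $(1,1)$ shows that, for positive capacities, some equilibrium outcome survives all increases that go less than halfway to the degrees. The criterion also shows that safe ranges cannot be determined one vertex at a time. Both $(1,1)$ and $(2,2,2)$ satisfy (1), but letting each vertex follow either rule gives $(1,1,2)$, which does not.

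We also consider a common capacity that ranges from $k$ to $\ell$, where $1\le k<\ell\le\infty$ (Theorem 4). For finite $\ell$, minimum degree at least $\ell+\lceil \ell/k\rceil-1$ guarantees a robust $D$-set, and under any weaker bound on the minimum degree the problem is NP-complete. For $\ell=\infty$, it is in P if $k=1$ and NP-complete otherwise.

To our knowledge, robust $D$-sets have not been considered before. Gerke et al. (2024) show that the smallest $D$-set after an increase of capacities is no larger than the largest one before it, which compares the sizes of possibly different sets. Deligkas et al. (2025) study directed networks with a fixed capacity.

The closest graph-theoretic results concern *$\ell$-dominating sets*, that is, sets in which every outside vertex has at least $\ell$ neighbours. Under the degree bound above, Caro and Roditty (1990) find such a set containing at most a fraction $k/(k+1)$ of the vertices. For $k=1$, DeLaViña et al. (2011) find one no larger than a maximum matching. The complement of a robust $D$-set satisfies these bounds. Existence for uniform ranges is the easy end of our theorem: it needs only a vertex partition of the kind introduced by Lovász (1966) and an exchange argument. The main work lies in handling ranges that differ between vertices, and in showing that (1) is exact.

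Section 2 contains definitions and examples. In Section 3 we prove that (1) characterises guaranteed existence. Section 4 proves hardness when (1) fails, Section 5 treats uniform capacities, and Section 6 concludes.

## 2 Preliminaries

Graphs are finite, simple and undirected. We write $d_G(v)$, or $d(v)$, for the degree of $v$. For a function $f$ on the vertices and a vertex set $U$, we put $f(U)=\sum_{v\in U}f(v)$. A *capacitated graph* is a pair $(G,\kappa)$ with $\kappa:V(G)\to\mathbb Z_{\ge0}$.

**Definition 1.** A *Nash subgraph* of $(G,\kappa)$ is a spanning bipartite subgraph with partite sets $D$ and $P$ in which each $v\in D$ has degree $\min\{\kappa(v),d_G(v)\}$ and each vertex of $P$ has positive degree. The set $D$ is then a *$D$-set* of $(G,\kappa)$.

A capacity above the degree has the same effect as the degree, so we take $\kappa\le d$. The following result of Gerke et al. (2024) is not used in our proofs.

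**Theorem 1.** *Every capacitated graph has a $D$-set.*

**Definition 2.** A *range-capacitated graph* is a triple $(G,a,b)$, where $a$ and $b$ are integer functions on $V(G)$ with $0\le a\le b\le d$. A *robust $D$-set* is a set that is a $D$-set of $(G,\kappa)$ whenever $a\le\kappa\le b$. The *slack* of $v$ is $s(v)=d(v)-b(v)$.

It is convenient to treat slack as a parameter in its own right. A *scheme* is a triple $(H,a,s)$, where $H$ is a graph, $a:V(H)\to\mathbb Z_{\ge0}$ and $s:V(H)\to\mathbb Z_{\ge0}\cup\{\infty\}$. For $D\subseteq V(H)$, we use three terms.

- $D$ is *sparse* if every $v\in D$ has at most $s(v)$ neighbours in $D$.
- $D$ *serves* a set $W\subseteq V(H)\setminus D$ if each vertex of $W$ can be assigned to a neighbour in $D$ so that each $v\in D$ receives at most $a(v)$ vertices.
- $D$ is *good* if it is sparse and serves $V(H)\setminus D$.

**Lemma 1.** *For a range-capacitated graph $(G,a,b)$ and $D\subseteq V(G)$, the following are equivalent:*

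*(a) $D$ is a robust $D$-set;*

*(b) $D$ is a $D$-set of both $(G,a)$ and $(G,b)$;*

*(c) $D$ is good in the scheme $(G,a,d-b)$.*

*Proof.* Clearly (a) implies (b). Under (b), the Nash subgraph for $b$ shows that $D$ is sparse, and the one for $a$ shows that $D$ serves its complement.

Assume (c) and let $a\le\kappa\le b$. Take the edges used by the assignment. A vertex $v\in D$ meets at most $a(v)\le\kappa(v)$ of them, and it has at least $b(v)\ge\kappa(v)$ neighbours outside $D$. Adding edges from each $v\in D$ to $V(G)\setminus D$ until $v$ has degree $\kappa(v)$ gives a Nash subgraph. ∎

In particular, Robust $D$-set is in NP. As an example, take $K_n$ with the range $[k,\ell]$ at every vertex. A set $D$ is robust exactly when $n/(k+1)\le|D|\le n-\ell$. Thus a triangle with range $[1,2]$ has no robust $D$-set. The graph $K_6$ with capacity $2$ has $D$-sets of sizes $2$, $3$ and $4$, and only those of size $2$ survive an increase to capacity $4$.

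**Proposition 1.** *Let $1\le\kappa\le d$. If $(G,\kappa)$ has a unique $D$-set $D$, then $D$ is a $D$-set for every positive capacity function on $G$.*

*Proof.* Gutin, Neary and Yeo (2023, Corollary 1) show that $D$ is independent and that every non-empty $W\subseteq V(G)\setminus D$ has more than $\kappa(W)$ neighbours in $D$. By Hall's theorem, $V(G)\setminus D$ can be matched into $D$. Apply Lemma 1 with $a\equiv1$ and $b=d$. ∎

**Definition 3.** The *rank* $r(v)$ of a vertex of $(G,a,b)$ is the least integer $j\ge0$ such that

$$b(v)\le a(v)+\frac{j}{j+1}\bigl(d(v)-a(v)-1\bigr)\qquad\text{or}\qquad b(v)\le\frac{j}{j+1}\bigl(d(v)+1\bigr). \tag{2}$$

For a non-decreasing sequence $c=(c_0,\dots,c_R)$ of non-negative integers, $(G,a,b)$ is *$c$-admissible* if $r(v)\le R$ and $a(v)\ge c_{r(v)}$ for every $v$.

The second inequality in (2) holds for $j=d(v)$, so the rank exists. It is $0$ exactly when $a(v)=b(v)$. The larger of the two bounds in (2) differs by less than one from $a(v)+\frac j{j+1}(d(v)-a(v))$, which justifies the informal description in the introduction. In terms of slack, (2) reads

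$$d(v)\le (j+1)s(v)+\max\{a(v)-j,\ j\}. \tag{3}$$

## 3 Characterisation of Ranges that Guarantee a Robust $D$-set

Throughout this section and the next, $c=(c_0,\dots,c_R)$ is a fixed non-decreasing sequence of non-negative integers. Put

$$p_i=\frac1{c_i+1},\qquad q_i=p_0+\dots+p_i,\qquad \alpha(v)=a(v)+1.$$

Thus (1) says that $q_R\le1$, and $\alpha(v)$ is the number of vertices that a provider $v$ can be relied on to cover, itself included.

We will construct a spanning subgraph $F$ with $d_F\ge b$, so that independent sets of $F$ are sparse. We also want every vertex set $U$ to contain an independent set of $F$ whose $\alpha$-weight is at least $|U|$. Suppose $F$ had a proper colouring in which each $v$ has a colour in $\{0,\dots,r(v)\}$. By (1), some colour $i$ would appear on at least $p_i|U|$ vertices of $U$, and these vertices would do. In general, however, we must keep some edges inside the colour classes. Lemmas 3 and 4 show how to choose these edges and how to pay for them.

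The first lemma is a theorem of Favaron (1985), stated with thresholds that depend on the vertex. Its short proof is in Appendix A.

**Lemma 2.** *Given a graph $H$ and $f:V(H)\to\mathbb Z_{>0}$, one can find in polynomial time a set $X\subseteq V(H)$ such that each $v\in X$ has fewer than $f(v)$ neighbours in $X$, and each $v\notin X$ has at least $f(v)$ neighbours in $X$.*

Given disjoint vertex sets $V_0,\dots,V_R$ of a $c$-admissible graph, define

$$h(v)=\bigl|N_G(v)\cap(V_{r(v)+1}\cup\dots\cup V_R)\bigr|,\qquad m(v)=\alpha(v)-h(v).$$

So $m(v)$, which may be negative, is what remains of $\alpha(v)$ after one unit is reserved for each neighbour in a class above the rank of $v$.

**Lemma 3.** *Let $(G,a,b)$ be $c$-admissible. One can find in polynomial time a partition of $V(G)$ into possibly empty sets $V_0,\dots,V_R$ and a spanning subgraph $F$ of $G$ such that:*

*(i) if $v\in V_i$, then $i\le r(v)$;*

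*(ii) $d_F(v)\ge b(v)$ for every $v$;*

*(iii) every edge of $F[V_i]$ has an end $v$ with $d_{F[V_i]}(v)+1\le m(v)\,p_i/q_{r(v)}$.*

*Proof.* We choose $V_R,V_{R-1},\dots,V_0$ in this order. At step $i$, let $A_i$ be the set of vertices of rank at least $i$ that do not lie in $V_{i+1}\cup\dots\cup V_R$. For $v\in A_i$, the value $m(v)$ depends only on sets already chosen. Put

$$f_i(v)=s(v)+\max\left\{1,\ \left\lfloor \frac{m(v)\,p_i}{q_{r(v)}}\right\rfloor\right\},$$

and let $V_i$ be the set that Lemma 2 gives for $G[A_i]$ and $f_i$. Then (i) holds.

Suppose that a vertex $v$ lies in no $V_i$, and let $j=r(v)$. Then $v\in A_i\setminus V_i$ for every $i\le j$, so

$$d(v)\ge h(v)+\sum_{i=0}^j f_i(v).$$

Since $f_i(v)\ge s(v)+1$, this gives $d(v)\ge(j+1)s(v)+j+1$. Moreover, the $j+1$ numbers $m(v)p_i/q_j$ sum to the integer $m(v)$, so their floors sum to at least $m(v)-j$. Hence also

$$d(v)\ge h(v)+(j+1)s(v)+m(v)-j=(j+1)s(v)+a(v)-j+1.$$

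These two bounds contradict (3). Thus $V_0,\dots,V_R$ is a partition.

For $v\in V_i$, put $\tau(v)=\max\{0,\ d_{G[V_i]}(v)-s(v)\}$. By deleting edges greedily, find an inclusion-minimal set $E_i$ of edges of $G[V_i]$ that contains at least $\tau(v)$ edges at each $v\in V_i$. Let $F$ consist of $E_0\cup\dots\cup E_R$ and all edges of $G$ between different classes. For $v\in V_i$ we have

$$d_F(v)\ge d(v)-d_{G[V_i]}(v)+\tau(v)\ge d(v)-s(v)=b(v),$$

which is (ii).

By minimality, every edge of $E_i$ has an end $v$ with $d_{F[V_i]}(v)=\tau(v)\ge1$. Since $d_{G[V_i]}(v)<f_i(v)$, we get $2\le\tau(v)+1\le f_i(v)-s(v)$. The maximum in the definition of $f_i(v)$ is therefore attained by its second term, and (iii) follows. ∎

**Lemma 4.** *Suppose that (1) holds, and let $F$ be as in Lemma 3. For every $U\subseteq V(G)$, one can find in polynomial time an independent set $J$ of $F[U]$ with $\alpha(J)\ge|U|$.*

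*Proof.* We first describe a greedy procedure for a set $U'\subseteq V_i$. While the undeleted vertices of $U'$ span an edge of $F$, take an end $v$ of this edge as in Lemma 3(iii). Call $v$ *heavy*, and delete it together with its $F$-neighbours in $U'$. When no edge is left, call the remaining vertices *light*. The set $C$ of heavy and light vertices is independent in $F$. Give its members the values

$$w(v)=\begin{cases}m(v)/q_{r(v)}&\text{if $v$ is heavy},\\ \alpha(v)&\text{if $v$ is light}.\end{cases}$$

By (iii), choosing a heavy vertex $v$ deletes at most $p_iw(v)$ vertices. For a light vertex $v$, admissibility and (i) give $p_iw(v)\ge p_i(c_{r(v)}+1)\ge1$. Therefore

$$p_i\,w(C)\ge|U'|. \tag{4}$$

We now maintain a permanent set $Q$ and a temporary set $T$, both initially empty. For $i=0,1,\dots,R$, round $i$ has three steps.

1. Let $U_i$ be the set of vertices of $U\cap V_i$ with no $F$-neighbour in $Q$. Apply the greedy procedure to $U_i$, obtaining $C_i$.
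2. If $w(C_i)>w(T)$, discard $T$ and set $T=C_i$.
3. Move all heavy vertices of rank $i$ from $T$ to $Q$.

**Claim A:** *After round $i$, the set $Q\cup T$ is independent in $F$, all vertices of $Q$ have rank at most $i$, and all heavy vertices of $T$ have rank greater than $i$.*

*Proof of Claim A:* The set $C_i$ is independent and has no $F$-neighbour in $Q$, so step 2 preserves independence. Step 3 does not change $Q\cup T$. After step 2, all heavy vertices of $T$ have rank at least $i$, by induction if $T$ was kept and by (i) if it was replaced. Step 3 moves exactly those of rank $i$. ⋄

**Claim B:** *After round $i$, we have $m(Q)+q_i\,w(T)\ge|U_0|+\dots+|U_i|$.*

*Proof of Claim B:* Put $q_{-1}=0$, and let $T'$ be the temporary set at the start of round $i$. After step 2, inequality (4) gives

$$q_i\,w(T)=(q_{i-1}+p_i)\max\{w(T'),w(C_i)\}\ge q_{i-1}\,w(T')+|U_i|.$$

By induction, the claimed inequality holds at this point. A vertex $v$ moved in step 3 satisfies $q_iw(v)=m(v)$, so that step leaves the left-hand side unchanged. ⋄

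After round $R$, all vertices of $T$ are light by Claim A. Hence (1) gives $q_Rw(T)\le\alpha(T)$. Each vertex of $(U\cap V_i)\setminus U_i$ is adjacent to some $v\in Q$ with $r(v)<i$, and so it is counted by $h(v)$. By Claim B,

$$|U|\le h(Q)+\sum_{i=0}^R|U_i|\le h(Q)+m(Q)+\alpha(T)=\alpha(Q\cup T).$$

Take $J=Q\cup T$. ∎

For the converse we use a random graph with $R+1$ classes of equal $\alpha$-weight. The neighbours of a vertex in class $j$ are spread evenly over classes $0,\dots,j$, with few in later classes. This prevents a sparse set from collecting much more than the weight of one class.

**Lemma 5.** *Suppose that (1) fails. Then there is a graph $G_0$ of minimum degree at least $2c_R+5$, with a vertex partition $W_0,\dots,W_R$, for which the following scheme has no good set. For $v\in W_j$, put $a(v)=c_j$ and*

$$s(v)=\begin{cases}\infty&\text{if } j=0,\\ \lceil d_{G_0}(v)/(j+1)\rceil+2&\text{if } j\ge1.\end{cases}$$

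*Proof.* Fix $\varepsilon\in(0,1/2]$ with $1+(R+2)\varepsilon<q_R$. Let $M$ be a large common multiple of the numbers $c_j+1$, and take disjoint sets $W_j$ of size $p_jM$. For $i\le j$, join each pair consisting of a vertex of $W_i$ and a different vertex of $W_j$ independently, with probability

$$\pi_{ij}=\varepsilon^j p_R/p_i\le1.$$

Put $\lambda_j=\varepsilon^jp_R$. A vertex of $W_j$ has in expectation $\lambda_jM+O(1)$ neighbours in each $W_i$ with $i\le j$. It has in expectation at most $\lambda_iM$ neighbours in each $W_i$ with $i>j$, and $\sum_{i>j}\lambda_i\le2\varepsilon\lambda_j$.

Let $e(A,B)$ count the adjacent ordered pairs in $A\times B$. With probability tending to one as $M\to\infty$, the following hold uniformly:

$$(j+1)\lambda_jM-o(M)\le d(v)\le(j+1+2\varepsilon)\lambda_jM+o(M)\qquad(v\in W_j), \tag{5}$$

$$e(A,B)=\pi_{ij}|A||B|+o(M^2)\qquad(A\subseteq W_j,\ B\subseteq W_i,\ i\le j). \tag{6}$$

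Indeed, by Hoeffding's inequality, a degree deviates from its mean by $M^{2/3}$ with probability $e^{-\Omega(M^{1/3})}$. Likewise, $e(A,B)$ deviates from its mean by $M^{5/3}$ with probability $e^{-\Omega(M^{4/3})}$. There are only $O(M)$ vertices and $2^{O(M)}$ pairs $(A,B)$. Let $G_0$ satisfy (5) and (6), with $M$ sufficiently large. The degree bound follows from (5).

Suppose that $D$ is good, and put $x_i=|D\cap W_i|/|W_i|$. As $D$ serves its complement, $\alpha(D)\ge|V(G_0)|$. Dividing by $M$ gives

$$x_0+\dots+x_R\ge q_R>1+(R+2)\varepsilon. \tag{7}$$

In particular, $x_j\ge\varepsilon$ for some $j$. Take the largest such $j$.

We claim that $x_0+\dots+x_j\le1+2\varepsilon$. This is clear if $j=0$. If $j\ge1$, put $A=D\cap W_j$. By (6), sparseness and (5),

$$|A|\,\lambda_jM\sum_{i\le j}x_i-o(M^2)\le e(A,D)\le s(A)\le|A|\bigl((1+\varepsilon)\lambda_jM+o(M)\bigr).$$

Since $|A|\ge\varepsilon p_jM$, the claim follows for large $M$. Each of the at most $R$ terms $x_i$ with $i>j$ is less than $\varepsilon$. So $x_0+\dots+x_R\le1+(R+2)\varepsilon$, contradicting (7). ∎

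We can now prove the characterisation.

**Theorem 2.** *For a non-decreasing sequence $c=(c_0,\dots,c_R)$ of non-negative integers, the following are equivalent:*

*(a) every $c$-admissible range-capacitated graph has a robust $D$-set;*

*(b) $\sum_{j=0}^R1/(c_j+1)\le1$.*

*If they hold, a robust $D$-set of a $c$-admissible graph can be found in polynomial time.*

*Proof.* **(b) ⇒ (a).** Let $(G,a,b)$ be $c$-admissible, and construct $F$ by Lemma 3. We maintain an independent set $D$ of $F$, starting with $D=\emptyset$. By Lemma 3(ii), each $v\in D$ has at least $b(v)$ neighbours outside $D$, so $D$ is sparse.

Use bipartite matching, with $a(v)$ copies of each $v\in D$, to test whether $D$ serves its complement along edges of $F$. If it does, then $D$ is robust by Lemma 1. Otherwise we find a violation of Hall's condition: a set $S\subseteq V(G)\setminus D$ whose set $B$ of $F$-neighbours in $D$ satisfies $a(B)<|S|$.

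Lemma 4 gives an independent set $J$ of $F[S\cup B]$ with

$$\alpha(J)\ge|S|+|B|>a(B)+|B|=\alpha(B).$$

No vertex of $S\cup B$ has an $F$-neighbour in $D\setminus B$. Hence $(D\setminus B)\cup J$ is independent in $F$, and it has larger $\alpha$-weight than $D$. Replace $D$ by this set and repeat. The weight is an integer not exceeding $|V(G)|^2$, so the process ends in polynomial time.

**(a) ⇒ (b).** Suppose that (b) fails, and take the scheme $(G_0,a,s)$ of Lemma 5. Put $b=a$ on $W_0$ and $b=d-s$ elsewhere. Outside $W_0$ we have

$$d(v)-s(v)\ge (d(v)-5)/2\ge c_R, \tag{8}$$

so $a\le b\le d$ throughout. Vertices of $W_0$ have rank $0$, and by (3) vertices of $W_j$ with $j\ge1$ have rank at most $j$. As $c$ is non-decreasing, $(G_0,a,b)$ is $c$-admissible. A robust $D$-set would be good in the scheme of Lemma 5, so there is none. ∎

**Corollary 1.** *Let $1\le\kappa\le d$. One can find in polynomial time a $D$-set of $(G,\kappa)$ that remains a $D$-set whenever any vertices $v$ have their capacities raised to values less than $(\kappa(v)+d(v))/2$.*

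*Proof.* Put $a=\kappa$ and $b=\max\{\kappa,\lfloor(\kappa+d-1)/2\rfloor\}$. All ranks are at most $1$, so Theorem 2 applies with $c=(1,1)$. ∎

One cannot go beyond halfway in general. By the example after Lemma 1, no $D$-set of $K_n$ with capacity $1$ survives raising all capacities above $n/2$.

## 4 Complexity of Existence of a Robust $D$-set

We now show that the problem is NP-complete as soon as (1) fails. The idea of turning a minimal negative instance into a forcing gadget is familiar from Kratochvíl, Savický and Tuza (1993).

We reduce from satisfiability for formulas in which each clause has at most three literals and each variable occurs at most three times. This problem is NP-complete (Tovey, 1984). After eliminating variables that occur with only one sign and renaming literals, we may assume that each variable occurs at most twice unnegated and at most once negated.

**Definition 4.** A *client* is a scheme $K$ with a distinguished vertex $z$, its *port*, that has two properties. First, $K$ has no good set. Second, $K$ has a sparse set $D_K$, its *default set*, that avoids $z$ and serves $V(K)\setminus(D_K\cup\{z\})$.

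Given a client $K$, integers $k,t\ge1$ and a formula $I$ as above, define a scheme $H(I)$ as follows.

- For each clause $C$, take a copy of $K$ with port $z_C$.
- For each variable $x$, take a vertex $\bar x$ with $s(\bar x)=\infty$. Join it to $z_C$ if $C$ contains $\neg x$.
- For each unnegated occurrence of $x$ in a clause $C$, take a vertex $x_C$ with $s(x_C)=t$. Join it to $z_C$ and to $\bar x$.
- Give each *literal vertex* $\bar x$ or $x_C$ its own $t$ new neighbours, called *helpers*, with $s=\infty$. If $k\ge2$, also join each helper to the port of its own new copy of $K$.

Literal vertices and helpers have $a=k$. Copies of $K$ keep their values of $a$ and $s$. Each port has at most three neighbours outside its copy, and each literal vertex is adjacent to at most one port.

**Lemma 6.** *The scheme $H(I)$ has a good set if and only if $I$ is satisfiable.*

*Proof.* Given a satisfying assignment, let $D$ consist of all default sets, all helpers, the vertices $\bar x$ with $x$ false, and the vertices $x_C$ with $x$ true. No port is in $D$, and the only neighbours in $D$ of a vertex $x_C\in D$ are its $t$ helpers. So $D$ is sparse.

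Each $z_C$ is served by the vertex of a true literal of $C$. Each literal vertex outside $D$ is served by one of its helpers. If $k\ge2$, each helper also serves its own port. The default sets serve all remaining vertices outside $D$. Thus $D$ is good.

Conversely, let $D$ be good, and fix an assignment showing that it serves its complement. Every port lies outside $D$ and is served from outside its copy of $K$. Otherwise the restriction of $D$ to that copy would be good in $K$.

Make $x$ false exactly when $\bar x\in D$, and consider a clause $C$. If $z_C$ is served by some $\bar x$, then $C$ is satisfied. Otherwise it is served by some $x_C\in D$. We claim that all helpers of $x_C$ are in $D$. If $k\ge2$, each must serve its own port. If $k=1$, a helper outside $D$ could be served only by $x_C$, which already serves $z_C$. So $x_C$ has $t$ helpers in $D$, and sparseness forces $\bar x\notin D$. Hence $x$ is true and $C$ is satisfied. ∎

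**Theorem 3.** *Let $c=(c_0,\dots,c_R)$ be a fixed non-decreasing sequence of non-negative integers with $\sum_{j=0}^R1/(c_j+1)>1$. Then Robust $D$-set is NP-complete for $c$-admissible graphs.*

*Proof.* Put $k=\max\{2,c_0\}$, and let $(G_0,a,s)$ be the scheme of Lemma 5. It depends only on $c$.

Call $Z\subseteq V(G_0)$ an *exemption* if some sparse set $D$ serves $V(G_0)\setminus(D\cup Z)$. The whole vertex set is an exemption, and the empty set is not. Take a minimal exemption $Z$ and a corresponding sparse set $D_0$. By minimality, $D_0\cap Z=\emptyset$. Choose $z\in Z$. Form $K$ by attaching to each vertex of $Z\setminus\{z\}$ a new pendant vertex with $a=k$ and $s=\infty$, leaving all other values unchanged.

**Claim A:** *$K$ is a client with port $z$.*

*Proof of Claim A:* The set $D_0$ together with the pendant vertices is a default set. If $K$ had a good set, its restriction to $G_0$ would show that $Z\setminus\{z\}$ is an exemption. ⋄

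Construct $H(I)$ from $K$ and $k$, with $t=1$. We turn it into a range-capacitated graph $(G,a,b)$, keeping $a$ unchanged on $H(I)$. First add a complete bipartite graph between $k$ *hubs* and $k^2+1$ *guards*, all with $a=b=k$. This gadget is taken from the hardness proof of Gutin, Neary and Yeo (2023). Then treat the vertices of $H(I)$ as follows.

- Join each vertex with $s=\infty$ to all hubs, and give it $b=a$.
- Join each $x_C$ to $k-2$ hubs, and give it $b=k$. Its degree is $k+1$, so its slack is still $1$.
- Every other vertex $v$ is a copy of a vertex of some $W_j$ with $j\ge1$. Put $b(v)=d_G(v)-s(v)$.

**Claim B:** *$(G,a,b)$ is $c$-admissible.*

*Proof of Claim B:* All vertices not of the last kind have $a=b\in\{c_0,k\}$ and degree at least $k$. So they have rank $0$ and $a\ge c_0$.

Let $v$ be a copy of a vertex of $W_j$, $j\ge1$, whose degree in $G_0$ is $d_0$. Then $d_0\le d_G(v)\le d_0+3$. By (8), $b(v)\ge c_R\ge a(v)$. Also $(j+1)s(v)\ge d_0+2(j+1)\ge d_G(v)$. By (3), $r(v)\le j$, and so $a(v)=c_j\ge c_{r(v)}$. ⋄

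**Claim C:** *$(G,a,b)$ has a robust $D$-set if and only if $H(I)$ has a good set.*

*Proof of Claim C:* Let $D$ be robust. Guards have slack $0$, so if a hub were in $D$, no guard would be. The hubs can serve only $k^2$ guards, so this is impossible. Thus no hub is in $D$. Every finite slack of $H(I)$ is preserved in $G$, and hence the restriction of $D$ to $H(I)$ is good.

Conversely, add all guards to a good set of $H(I)$. The guards serve the hubs. Each vertex that had $s=\infty$ has $k\ge b$ neighbours among the hubs, which are outside the set. So the resulting set is good in $(G,a,d-b)$, and Lemma 1 applies. ⋄

The construction takes polynomial time, and the theorem follows from Lemma 6. ∎

## 5 Complexity for Uniform Capacities

For $1\le k<\ell\le\infty$, let **$[k,\ell]$-Robust $D$-set** be the following problem. Given a graph $G$, decide whether one set is a $D$-set for every constant capacity from $k$ to $\ell$. By Lemma 1, this asks for a robust $D$-set with $a=\min\{k,d\}$ and $b=\min\{\ell,d\}$. The omitted case $k=\ell$ is covered by Theorem 1.

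A graph is *König–Egerváry* if its minimum vertex covers and maximum matchings have the same size. Such graphs can be recognised in polynomial time (Deming, 1979).

**Theorem 4.** *Fix $1\le k<\ell\le\infty$ and an integer $\delta\ge0$, and restrict $[k,\ell]$-Robust $D$-set to graphs of minimum degree at least $\delta$.*

*(a) If $\ell<\infty$ and $\delta\ge\ell+\lceil\ell/k\rceil-1$, then a solution always exists and can be found in polynomial time.*

*(b) If $(k,\ell)=(1,\infty)$, then a solution exists exactly when $G$ is König–Egerváry, so the problem is in P.*

*(c) In all other cases the problem is NP-complete.*

*Proof.* In (a), every vertex has $d(v)\ge\ell$ and $\ell\le\frac k{k+1}(d(v)+1)$. So all ranks are at most $k$. Apply Theorem 2 with $R=k$ and $c_0=\dots=c_k=k$.

In (b), Lemma 1 says that a solution is an independent set whose complement can be matched into it. That complement is a vertex cover with the size of a matching, so $G$ is König–Egerváry. Conversely, in a König–Egerváry graph, a maximum matching matches a minimum vertex cover into its complement.

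We prove (c) in two cases.

**Case 1: $\ell<\infty$.** Put $t=\lceil\ell/k\rceil-1$ and $g=\ell+t-1$. Then $t\ge1$, $kt<\ell$ and $g\ge\max\{\delta,\ell,t\}$.

Let $K$ be a complete graph on $(k+1)t+1$ vertices with $a\equiv k$. Give one vertex $z$ slack $\infty$ and all others slack $t-1$. A sparse set has at most $t$ vertices, so it serves at most $kt$ others and is not good. Any $t$ vertices other than $z$ form a default set. Thus $K$ is a client.

Construct $H(I)$ from $K$, $k$ and $t$. To build $G$, take $t$ disjoint copies $H_1,\dots,H_t$ of $H(I)$ and disjoint sets $Y_1,\dots,Y_t$ of $g$ new hubs each. Put $Y=Y_1\cup\dots\cup Y_t$, and proceed as follows.

- Join each vertex of $H_i$ with $s=\infty$ to all of $Y_i$.
- Join each vertex $x_C$ of $H_i$ to $\ell-2$ vertices of $Y_i$. Its degree becomes $\ell+t$.
- Join each non-port vertex of a client in $H_i$ to $\ell-kt-1$ vertices of $Y_i$. Its degree becomes $\ell+t-1$.
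- For each $g$-element subset of $Y$, add $k|Y|+1$ guards whose neighbourhood is that subset.

The number of guards depends only on $k$ and $\ell$. The graph $G$ has minimum degree at least $g$, so $a\equiv k$ and $b\equiv\ell$. Every finite slack of $H_i$ is preserved in $G$.

Suppose that $H(I)$ has a good set. Use it in each $H_i$ and add all guards. The hubs can be served by distinct guards. Guards and vertices that had $s=\infty$ have $g\ge\ell$ neighbours in $Y$, which is disjoint from the set. So the set is robust.

Conversely, let $D$ be robust, and suppose that $|D\cap Y|\ge t$. Choose a $g$-element subset of $Y$ containing at least $t$ vertices of $D$. Its guards have at most $g-t=\ell-1$ neighbours outside $D$, so none of them is in $D$. But $Y$ cannot serve $k|Y|+1$ vertices. Hence $|D\cap Y|<t$, and some $Y_i$ is disjoint from $D$. The restriction of $D$ to $H_i$ is then good. Lemma 6 completes this case.

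**Case 2: $\ell=\infty$ and $k\ge2$.** Now a solution is an independent set that serves its complement, with each member serving at most $k$ vertices.

For each clause $C$ of $I$, take a copy of $K_{k+2}$ with a port $z_C$. For each variable $x$, take a $4$-cycle whose vertices are labelled alternately $x$ and $\neg x$. For each literal of $C$, join $z_C$ to a vertex with that label, using each cycle vertex at most once. Finally, add $\delta+1$ hubs, and join them to all the preceding vertices and to $k(\delta+1)+1$ new guards. The minimum degree exceeds $\delta$.

Let $D$ be a solution. If it contained a hub, it would contain no guard, and the guards could not all be served. So it contains no hub. Each clause clique contains at most one vertex of $D$, which cannot serve the other $k+1$. Hence each $z_C$ is served by a cycle vertex in $D$. By independence, no two cycle vertices in $D$ carry opposite labels. Making their labels true therefore satisfies $I$.

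Conversely, given a satisfying assignment, take all guards, one non-port vertex of each clause clique, and all cycle vertices with true labels. This set is independent. The guards serve the hubs, and each chosen clique vertex serves the other $k$ non-port vertices of its clique. The two chosen vertices of each cycle serve one of the other two each, and also their adjacent ports, if any. As $k\ge2$, this is a solution. ∎

## 6 Conclusion

For positive capacities, a unique $D$-set remains an equilibrium outcome under every other positive capacity function. We have shown that much of this robustness is available without uniqueness. For each sequence $c$, inequality (1) decides whether the $c$-admissible ranges guarantee a robust $D$-set. When it holds, such a set can be found in polynomial time, and when it fails, existence is NP-complete to decide.

We end with two open questions.

(a) Does Theorem 2 remain true if the term $-1$ is removed from (2)? In particular, does Corollary 1 extend to increases of exactly halfway? Our proof loses this unit in the rounding in Lemma 3.

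(b) What replaces (1) when the permitted fractions of the way to the degree are arbitrary real numbers, rather than numbers of the form $j/(j+1)$?

## Appendix A: Proof of Lemma 2

We adapt the potential argument of Favaron (1985). Let $n=|V(H)|$. No vertex has $n$ neighbours, so we may replace $f$ by $\min\{f,n\}$. For $X\subseteq V(H)$, put

$$\Phi(X)=f(X)-\tfrac12|X|-|E(H[X])|.$$

Start with $X=\emptyset$. If some $v\in X$ has at least $f(v)$ neighbours in $X$, remove it. If some $v\notin X$ has fewer than $f(v)$ neighbours in $X$, add it. Each such move increases $\Phi$ by at least $1/2$, and $\Phi\le n^2$. So the process stops after at most $2n^2$ moves, and the final set has both required properties. ∎
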